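# Optimal bounds on aggregate expert error from balanced accuracies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error of the optimal rule for combining conditionally independent binary experts, given their balanced accuracies and the bias of the label. Kontorovich and Avital bounded this error from above and below. Even for symmetric experts and an unbiased label, the ratio of their bounds can grow exponentially in the square root of the number of experts. We first replace their upper bound by the exact worst case in the same two parameters, for every bias. We then show that, for an unbiased label, the worst-case error at any accuracy profile lies between the errors of two homogeneous juries whose sizes differ by one. Each of these bounds is attained for infinitely many committee sizes, and their ratio depends only on the best expert. Finally, for arbitrary bias, we determine the worst-case error up to a factor that depends on neither the bias nor the number of experts.

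## 1. Introduction

A label $Y\in\{0,1\}$ has bias $\theta=\mathbb P(Y=1)\in(0,1)$. A committee of $n$ experts casts votes $X_1,\dots,X_n\in\{0,1\}$, which are independent given $Y$. Expert $i$ has sensitivity and specificity
$$\psi_i=\mathbb P(X_i=1\mid Y=1),\qquad \eta_i=\mathbb P(X_i=0\mid Y=0).$$
Write $\bar u=1-u$, $P=\mathrm{Ber}(\psi)$ and $Q=\mathrm{Ber}(\bar\eta)$, where $\mathrm{Ber}$ denotes a product of Bernoulli laws. The smallest error probability of a rule that predicts $Y$ from the votes is
$$\mathcal E=\|\theta P\wedge\bar\theta Q\|_1=\sum_{x\in\{0,1\}^n}\min\{\theta P(x),\bar\theta Q(x)\}$$
(Kontorovich and Avital, 2025, Theorem 1). We ask what $\theta$ and the balanced accuracies $\pi_i=(\psi_i+\eta_i)/2$ imply about $\mathcal E$.

**Motivation.** The balanced accuracy summarizes an expert by one number and hides how the mistakes are divided between the two labels. A guarantee stated in these terms must hold for the least favorable division. That division need not be the symmetric one, so the general problem does not reduce to the case $\psi=\eta$.

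**Definitions.** Negating an expert's vote does not change $\mathcal E$, so we assume $\pi_1\ge\dots\ge\pi_n\ge\frac12$. Put
$$\delta_i=2\pi_i-1,\qquad b_i=\sqrt{1-\delta_i^2},\qquad \gamma_i=\log\frac{\pi_i}{\bar\pi_i},\qquad B=\prod_{i=1}^n b_i=2^n\sqrt{\prod_{i=1}^n\pi_i\bar\pi_i}.$$
An unsubscripted $\pi$ is the usual constant. To exclude trivial cases, we assume $0<\delta_1<1$. For a profile $\boldsymbol\delta=(\delta_1,\dots,\delta_n)$, the *worst-case error* is
$$W(\theta,\boldsymbol\delta)=\max\{\mathcal E:\ \psi,\eta\in[0,1]^n,\ \psi_i+\eta_i-1=\delta_i\text{ for all }i\}.$$
It is the best possible upper bound on $\mathcal E$ in terms of the bias and the balanced accuracies.

The *effective size* of the committee is
$$r=\frac{\log B}{\log b_1}\in[1,n].$$
It equals $n$ when all the $\pi_i$ coincide. For real $m>0$ and $\delta\in(0,1)$, define the incomplete beta function
$$H_m(\delta)=\frac{\int_\delta^1(1-x^2)^{m/2-1}\,dx}{\int_0^1(1-x^2)^{m/2-1}\,dx}.$$
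By the beta formula for binomial tails, $\frac12H_{2k}(\delta)$ is the error of a majority vote among $2k-1$ symmetric experts of accuracy $(1+\delta)/2$. A jury of $2k$ such experts, with ties broken at random, has the same error. In particular, $H_2(\delta)=1-\delta$.

## 2. Background and related work

Berend and Kontorovich (2015), Gao et al. (2016) and Manino et al. (2019) estimated $\mathcal E$ for symmetric experts and $\theta=\frac12$. Kontorovich and Avital (2025, Theorems 2–4) allowed asymmetry and bias. They proved
$$(\theta\wedge\bar\theta)\,B\,e^{-\|\gamma\|_1/2}\le\mathcal E\le\sqrt{\theta\bar\theta}\,B,\tag{1}$$
and, when $\psi=\eta$,
$$\mathcal E\ge(\theta\wedge\bar\theta)\,B\,e^{-\|\gamma\|_2/2}.\tag{2}$$
These estimates locate $W$ only within the factor $e^{\|\gamma\|_2/2}\sqrt{\theta\bar\theta}/(\theta\wedge\bar\theta)$, which is unbounded in both $n$ and $\theta$.

At $\theta=\frac12$, the quantity $1-2\mathcal E$ is the total variation distance between $P$ and $Q$. Kontorovich (2025) bounded this distance from below in terms of $\|\boldsymbol\delta\|_2$. Avital et al. (2026) and Smirnov (2026) characterized it up to universal constants. A constant-factor estimate of $1-2\mathcal E$, however, gives no relative control of a small $\mathcal E$.

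For identically distributed coordinates, Lin et al. (2018) reduced the smallest total variation at a given marginal distance to a scalar minimization, and Mattner (2003) solved an analogous problem for mean absolute deviations. Zhou and Li (2019) matched the Chernoff (1952) bound up to constants for a given pair of product measures, under regularity conditions. The maximum defining $W$ also runs over experts whose likelihood ratios are unbounded.

Our proofs borrow several ideas.

- Applying Hölder's inequality to a product of characteristic functions is Haagerup's (1981) method for the Khintchine inequality.
- The quantity $|\phi_i|^2$ below corresponds to the pair $(P\otimes Q,Q\otimes P)$, which Smirnov (2026) also uses.
- Our lower bound uses the band-limited minorant of Graham and Vaaler (1981); see also Carneiro and Vaaler (2010). A related small-coefficient estimate for the first absolute moment of a Rademacher sum was obtained by Yu (2026), using Stein's method.
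- Theorem 5 uses tilting and normal approximation, as in Bahadur and Ranga Rao (1960) and Zhou and Li (2019).

## 3. Main results

Our first result is the optimal form of the upper bound in (1).

**Theorem 1.** *For all $\theta,\psi,\eta$,*
$$\mathcal E\,\sqrt{\Big(2-\frac{\mathcal E}{\theta}\Big)\Big(2-\frac{\mathcal E}{\bar\theta}\Big)}\ \le\ \sqrt{\theta\bar\theta}\,B.\tag{3}$$
*Conversely, for every $\theta\in(0,1)$ and $B\in(0,1)$, the largest number in $[0,\theta\wedge\bar\theta]$ that satisfies (3) is the error of a two-expert committee with this value of $B$.*

The new factor on the left is at least $1$, and it tends to $2$ as $B\to0$. For $\theta=\frac12$, the bound reads $\mathcal E\le\frac12(1-\sqrt{1-B})$. By the converse, no further improvement is possible in terms of $\theta$ and $B$. Knowing the best expert's accuracy as well allows an unbounded gain.

**Theorem 2.** *If $r\ge2$ or $\theta=\frac12$, then*
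$$\mathcal E\ \le\ \sqrt{\theta\bar\theta}\,H_r(\delta_1)\ \le\ \sqrt{\theta\bar\theta}\,B\,\min\Big\{1,\ \frac1{\delta_1}\sqrt{\frac2{\pi r}}\Big\}.$$

For symmetric experts there is a companion lower bound.

**Theorem 3.** *Let $\psi=\eta$ and $\nu=\|\gamma\|_2^2/\|\gamma\|_\infty^2$. Then*
$$\mathcal E\ \ge\ (\theta\wedge\bar\theta)\,B\,\frac{H_{\nu+1}(\delta_1)}{b_1^{\nu}}\ \ge\ (\theta\wedge\bar\theta)\max\Big\{H_{r+1}(\delta_1),\ Be^{-\|\gamma\|_2/2}\Big\}.$$

Thus Theorem 3 is never weaker than (2). Together, Theorems 2 and 3 remove the dependence on $n$ from the gap.

**Corollary 4.** *For every profile $\boldsymbol\delta$,*
$$\tfrac12H_{r+1}(\delta_1)\ \le\ W(\tfrac12,\boldsymbol\delta)\ \le\ \tfrac12H_r(\delta_1)\ \le\ e^{\|\gamma\|_\infty/2}\cdot\tfrac12H_{r+1}(\delta_1).$$
*The same bounds hold for the error of the symmetric committee with this profile at $\theta=\frac12$. For $n$ identical symmetric experts, that error equals the lower bound when $n$ is odd and the upper bound when $n$ is even.*

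The ratio $e^{\|\gamma\|_2/2}$ between (1) and (2) has become $e^{\|\gamma\|_\infty/2}=\sqrt{\pi_1/\bar\pi_1}$. For $100$ experts of accuracy $0.7$, the former is about $69$. For $10^4$ such experts it exceeds $10^{18}$. The latter is below $1.53$ for every $n$.

It remains to close the gap between $\sqrt{\theta\bar\theta}$ and $\theta\wedge\bar\theta$. For $s\in[0,1]$ and $\delta\in[0,1)$, put
$$M_s(q,\delta)=(q+\delta)^sq^{\bar s}+(1-q-\delta)^s(1-q)^{\bar s},\qquad \mu_s(\delta)=\sup_{0<q<1-\delta}M_s(q,\delta),$$
and define
$$U=\min_{0\le s\le1}\ \theta^s\bar\theta^{\bar s}\prod_{i=1}^n\mu_s(\delta_i).\tag{4}$$
The choice $s=\frac12$ gives the upper bound in (1), and the endpoints give $\bar\theta$ and $\theta$.

**Theorem 5.** *For each $\Delta<1$ there are $c,C>0$, depending only on $\Delta$, with the following property. For all $n$, all $\theta\in(0,1)$, all profiles with $\delta_1\le\Delta$, and any minimizer $s$ in (4),*
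$$\frac{c\,U}{1+s\bar s\|\boldsymbol\delta\|_2}\ \le\ W(\theta,\boldsymbol\delta)\ \le\ \frac{C\,U}{1+s\bar s\|\boldsymbol\delta\|_2}.$$

We have not optimized $c$ and $C$. They must depend on $\Delta$: one expert with $\pi_1=1-\varepsilon$ has $W=\varepsilon$ and $U=\sqrt{\varepsilon\bar\varepsilon}$ at $\theta=\frac12$.

**Tightness and counterexamples.**

*Theorem 3 needs symmetry.* The lower bound in (1) equals $(\theta\wedge\bar\theta)\prod_i(1-\delta_i)$. For $\theta\le\frac12$ it is attained by $\psi_i=\delta_i$, $\eta_i=1$, and the case $\theta>\frac12$ is the mirror image. So that bound is already the exact best case at each profile.

*Symmetric experts need not be the worst.* Take $n=3$, $\theta=\frac12$ and $\pi_i=1-\varepsilon$ with $\varepsilon\downarrow0$. The symmetric committee has $\mathcal E\sim3\varepsilon^2$. With $\bar\eta_i=\varepsilon^{3/2}$ and $\bar\psi_i=2\varepsilon-\varepsilon^{3/2}$, the three outcomes containing a single $1$ dominate, and $\mathcal E\sim6\varepsilon^2$.

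*The ratio in Corollary 4 has the optimal order among bounds in terms of $\delta_1$ and $B$.* For any three experts with $\pi_i=1-\varepsilon$, majority vote shows $\mathcal E\le12\varepsilon^2$. Now take four symmetric experts with $\pi_1=\pi_2=1-\varepsilon$ and $b_3=b_4=\sqrt{b_1}$. This committee has the same $\delta_1$ and $B$. In (10) below, $S=0$ with probability at least $\frac14$, so $\mathcal E\ge B/8=(\varepsilon\bar\varepsilon)^{3/2}$ at $\theta=\frac12$. The two worst-case errors differ by a factor of order at least $\varepsilon^{-1/2}\sim e^{\|\gamma\|_\infty/2}$.

*The hypothesis of Theorem 2 cannot be dropped.* Take $n=1$, $\psi_1=1$, $\eta_1=\delta$ and $\theta/\bar\theta=1-\delta$. Then $\mathcal E=\sqrt{\theta\bar\theta(1-\delta)}$, whereas $H_1(\delta)\sim\frac{2\sqrt2}{\pi}\sqrt{1-\delta}$ as $\delta\uparrow1$.

**Algorithmic aspects.** Kontorovich and Avital asked how much of their gap is forced by computational hardness. For the worst-case error, the growth with $n$ is not forced. The bounds in Corollary 4 need one pass over the experts and two values of the incomplete beta function. Formula (4) is a scalar log-convex minimization whose factors are scalar concave maximizations.

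## 4. Proofs

Write $p_i=\psi_i$ and $q_i=\bar\eta_i$, so that $p_i-q_i=\delta_i$. By continuity, it suffices to prove the upper bounds for $p_i,q_i\in(0,1)$. Experts with $\delta_i=0$ affect none of our quantities and may be discarded. The facts we need about $H_m$ are collected in Lemma 8, in Section 4.5.

### 4.1. Proof of Theorem 1

Let $T$ have the Cauchy density $1/(2\pi(t^2+\frac14))$, so that $\mathbb Ee^{\mathrm ixT}=e^{-|x|/2}$. For $u,v>0$,
$$u\wedge v=\sqrt{uv}\,e^{-|\log(u/v)|/2}=\mathbb E\big[u^{1/2+\mathrm iT}v^{1/2-\mathrm iT}\big].\tag{5}$$
Put $\phi_i(t)=p_i^{1/2+\mathrm it}q_i^{1/2-\mathrm it}+\bar p_i^{\,1/2+\mathrm it}\bar q_i^{\,1/2-\mathrm it}$. Summing (5) over the cube gives
$$\mathcal E=\sqrt{\theta\bar\theta}\ \mathbb E\Big[(\theta/\bar\theta)^{\mathrm iT}\prod_i\phi_i(T)\Big]\le\sqrt{\theta\bar\theta}\ \mathbb E\prod_i|\phi_i(T)|.\tag{6}$$
Symmetric experts need not maximize $\mathcal E$, but they do maximize the moments of each factor from the second on.

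**Lemma 6.** *For real $m\ge2$, we have $\mathbb E|\phi_i(T)|^m\le H_m(\delta_i)$.*

*Proof.* Drop the index. Put $u=\sqrt{p\bar q}$, $v=\sqrt{q\bar p}$, $\rho=v/u<1$ and $\ell=-2\log\rho$. Then $u^2-v^2=\delta$, and
$$1-|\phi(t)|^2=u^2+v^2-2uv\cos\ell t=\delta\,\frac{|1-\rho e^{\mathrm i\ell t}|^2}{1-\rho^2}.\tag{7}$$
The variable $e^{\mathrm i\ell T}$ lies on the unit circle and has moments $\rho^k$ for $k\ge0$. Let $\zeta$ be uniform on the circle. By the mean value property, $z=(\rho-\zeta)/(1-\rho\zeta)$ has the same moments, and hence the same law. Since $1-\rho z=(1-\rho^2)/(1-\rho\zeta)$, equation (7) shows that $|\phi(T)|^2$ is distributed as $h(\rho\zeta)$, where
$$h(w)=1-\delta\,\mathrm{Re}\,\frac{1+w}{1-w}.$$

The function $h$ is harmonic in the unit disc. Since $m\ge2$, the function $\max\{h,0\}^{m/2}$ is subharmonic, and its mean over $|w|=\rho$ is nondecreasing in $\rho$. By Cauchy–Schwarz,
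$$\delta\,\frac{1+\rho}{1-\rho}=(u+v)^2\le1,$$
with equality when $q=\bar p$. So, for fixed $\delta$, the symmetric expert maximizes $\rho$, and therefore also $\mathbb E|\phi(T)|^m$.

For that expert, $|\phi(t)|=b|\cos(\ell t/2)|$. The law of $\ell T$ modulo $2\pi$ is the Poisson kernel, whose density by (7) is
$$\frac1{2\pi}\,\frac{1-\rho^2}{|1-\rho e^{\mathrm i\omega}|^2}=\frac1{2\pi}\,\frac{\delta}{1-b^2\cos^2(\omega/2)}.$$
Lemma 8(a) now identifies $\mathbb E|\phi(T)|^m$ as $H_m(\delta)$. ∎

**Lemma 7.** *If $r\ge2$, then $\mathbb E\prod_i|\phi_i(T)|\le H_r(\delta_1)\le1-\sqrt{1-B}$.*

*Proof.* Let $r_i=\log B/\log b_i$. Then $r_i\ge r\ge2$, $\sum_i1/r_i=1$ and $\delta_i=\sqrt{1-B^{2/r_i}}$. Hölder's inequality and Lemma 6 give
$$\mathbb E\prod_i|\phi_i(T)|\le\prod_iH_{r_i}(\delta_i)^{1/r_i}.$$
By Lemma 8(b), $H_{r_i}(\delta_i)\le H_r(\delta_1)\le H_2(\sqrt{1-B})=1-\sqrt{1-B}$. ∎

*Proof of Theorem 1.* By symmetry, assume $\theta\le\frac12$. Put $g(x)=x(2-x)$, $z_1=\mathcal E/\bar\theta$ and $z_2=\mathcal E/\theta$, so that $z_1,z_2\in(0,1]$. Inequality (3) says that $g(z_1)g(z_2)\le B^2$. We first find $0<x_1\le x_2\le1$ such that
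$$g(x_1)g(x_2)=B^2,\qquad z_1\le x_1,\qquad z_1z_2\le x_1x_2.\tag{8}$$

If $r\ge2$, take $x_1=x_2=1-\sqrt{1-B}$. By (6) and Lemma 7, $\mathcal E\le\sqrt{\theta\bar\theta}\,x_1\le\bar\theta x_1$, which gives (8).

If $r<2$, put $B'=B/b_1$, $x_1=1-\delta_1$ and $x_2=1-\sqrt{1-B'^2}$. Then $g(x_1)=b_1^2$ and $g(x_2)=B'^2$. Since $r<2$, we have $B'>b_1$, so $x_1<x_2$. Discarding all experts but the first gives
$$\mathcal E\le\bar\theta\,\|\mathrm{Ber}(p_1)\wedge\mathrm{Ber}(q_1)\|_1=\bar\theta x_1.$$
Next, $\mathbb E|\phi_1(T)|^2\le x_1$ by Lemma 6. Also $\mathbb E\prod_{i\ge2}|\phi_i(T)|^2\le x_2$. This is trivial for $n=1$. Otherwise it is Lemma 7 for the committee containing two copies of each expert $i\ge2$, whose effective size is at least $2$. Cauchy–Schwarz in (6) yields $\mathcal E^2\le\theta\bar\theta x_1x_2$, and (8) follows.

The function $G(u)=\log g(e^u)=u+\log(2-e^u)$ is concave and nondecreasing on $(-\infty,0]$. Its slopes $\sigma_k=G'(\log x_k)$ therefore satisfy $\sigma_1\ge\sigma_2\ge0$. The tangent line bound and (8) give
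$$\log\frac{g(z_1)g(z_2)}{g(x_1)g(x_2)}\le(\sigma_1-\sigma_2)\log\frac{z_1}{x_1}+\sigma_2\log\frac{z_1z_2}{x_1x_2}\le0.$$
This proves (3).

For the converse, take two experts whose (sensitivity, specificity) pairs are $(1,1-x_1)$ and $(1-x_2,1)$. The supports of $P$ and $Q$ have only one point in common, so
$$\mathcal E=\bar\theta x_1\wedge\theta x_2,\qquad B^2=g(x_1)g(x_2).$$
The function $\Psi(x)=g(x/\bar\theta)g(x/\theta)$ increases on $[0,\theta]$. If the prescribed $B$ satisfies $B^2\le\Psi(\theta)$, solve $\Psi(x)=B^2$ and take $x_1=x/\bar\theta$, $x_2=x/\theta$. Then $\mathcal E=x$. Otherwise take $x_2=1$ and $g(x_1)=B^2$. Then $x_1>\theta/\bar\theta$ and $\mathcal E=\theta$. ∎

### 4.2. Proof of Theorem 2

For $r\ge2$, the first inequality follows from (6) and Lemma 7. For $r<2$ and $\theta=\frac12$, using only the first expert gives
$$\mathcal E\le\tfrac12(1-\delta_1)=\tfrac12H_2(\delta_1)\le\tfrac12H_r(\delta_1),$$
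by Lemma 8(a). The second inequality also follows from Lemma 8(a), since $b_1^r=B$. ∎

### 4.3. Proof of Theorem 3 and Corollary 4

Write $\delta=\delta_1$, $b=b_1$ and $y=\gamma_1/2$, so that $\delta=\tanh y$ and $b=\operatorname{sech}y$. Put $a_i=\gamma_i/\gamma_1\in[0,1]$ and $S=\sum_ia_i\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs. Then $\nu=\sum_ia_i^2\ge1$, and $S$ has characteristic function
$$\chi(t)=\prod_i\cos(a_it).\tag{9}$$
For symmetric experts, $\sqrt{P(x)Q(x)}=2^{-n}B$ and $\log(P(x)/Q(x))=\sum_i(2x_i-1)\gamma_i$. As in Kontorovich and Avital's proof of (2), the first identity in (5) gives
$$\mathcal E\ge(\theta\wedge\bar\theta)\|P\wedge Q\|_1=(\theta\wedge\bar\theta)\,B\,\mathbb Ee^{-y|S|},\tag{10}$$
with equality at $\theta=\frac12$.

They continue with Jensen's inequality. We use instead the minorant of Lemma 9, with its kernel $k$:
$$\mathbb Ee^{-y|S|}\ge\int_0^\pi k(t)\chi(t)\,dt=\int_0^{\pi/2}\big[k(t)\chi(t)+k(\pi-t)\chi(\pi-t)\big]\,dt.$$
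Fix $t\in(0,\pi/2)$. We need three observations.

- We have $k(\pi-t)\ge0$, because $y\cosh y\ge\sinh y$ and $\sin t\ge t\cos t$. Moreover,
$$k(t)-k(\pi-t)=\frac2\pi\,\frac{\sinh y\cos t}{\cosh^2y-\cos^2t}=\frac2\pi\,\frac{\delta b\cos t}{1-b^2\cos^2t}\ge0.$$
- For $a\in[0,1]$ we have $at\le a(\pi-t)\le\pi-at$, so $|\cos(a(\pi-t))|\le\cos at$. By (9), $|\chi(\pi-t)|\le\chi(t)$.
- By convexity of the tangent, $-\log\cos at=\int_0^ta\tan(au)\,du\le-a^2\log\cos t$. Hence $\chi(t)\ge\cos^\nu t$.

The integrand is therefore at least $[k(t)-k(\pi-t)]\cos^\nu t$. By Lemma 8(a),
$$\mathbb Ee^{-y|S|}\ge\frac2\pi\int_0^{\pi/2}\frac{\delta b\cos^{\nu+1}t}{1-b^2\cos^2t}\,dt=\frac{H_{\nu+1}(\delta)}{b^\nu}.$$
With (10), this is the first inequality of the theorem.

Concavity of $\tanh$ on $[0,\infty)$ gives $\log\cosh(a_iy)\ge a_i^2\log\cosh y$. Summing over $i$ shows that $r\ge\nu$. The last integral decreases in $\nu$, so it is at least $H_{r+1}(\delta)/b^r=H_{r+1}(\delta)/B$. By Lemma 8(d), it is also at least $e^{-y\sqrt\nu}=e^{-\|\gamma\|_2/2}$. This proves Theorem 3.

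The inequalities in Corollary 4 follow from Theorem 3, Theorem 2 and Lemma 8(c), in that order. For identical symmetric experts, $r=n$ and majority vote is optimal. Its error is $\frac12H_{n+1}(\delta)$ for odd $n$ and $\frac12H_n(\delta)$ for even $n$. ∎

### 4.4. Proof of Theorem 5

All constants in this subsection depend only on $\Delta$.

*Step 1: very asymmetric experts have a smaller coefficient.* Let $\delta\le\Delta$, $p=q+\delta$ and $\xi(x)=sx^{s-1}+\bar sx^s$. Then
$$\partial_qM_s=\xi(p/q)-\xi(\bar p/\bar q),\qquad \xi'(x)=s\bar s\,x^{s-2}(x-1)\ge s\bar s\,x^{-2}(x-1).$$
Integrating separately on the two sides of $x=1$ gives
$$\partial_qM_s\ge s\bar s\delta^2\int_0^1\Big[\frac{t}{(q+\delta t)^2}-\frac t{(\bar q-\delta t)^2}\Big]dt\ge s\bar s\delta^2\Big[\int_0^1\frac{t\,dt}{(q+t)^2}-\frac1{2\bar p^2}\Big].$$
The last integral diverges as $q\downarrow0$. We can thus fix $\kappa\in(0,(1-\Delta)/4]$ such that $\partial_qM_s\ge s\bar s\delta^2$ whenever $q\le2\kappa$.

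The substitution $(s,q)\mapsto(\bar s,\bar p)$ leaves $M_s$ unchanged, so the mirror statement holds when $\bar p\le2\kappa$. Consequently, the supremum $\mu_s(\delta)$ is attained in $I(\delta)=[\kappa,1-\delta-\kappa]$. Since $\mu_s\le1$, we also get
$$M_s(q,\delta)\le\mu_s(\delta)-\kappa s\bar s\delta^2\le\mu_s(\delta)\,e^{-\kappa s\bar s\delta^2}\qquad\text{for }q\notin I(\delta).\tag{11}$$
Call expert $i$ *regular* if $q_i\in I(\delta_i)$.

*Step 2: tilting.* Let $s$ be a minimizer in (4), and let $R$ be the product probability measure proportional to $P^sQ^{\bar s}$. Put
$$L=\log\frac{\theta P(X)}{\bar\theta Q(X)},\qquad K_s(x)=e^{\bar sx}\wedge e^{-sx}\le1.$$
Then
$$\mathcal E=\theta^s\bar\theta^{\bar s}\prod_iM_s(q_i,\delta_i)\cdot\mathbb E_RK_s(L).\tag{12}$$
Under $R$, the variable $L$ is a constant plus a sum of independent two-valued terms. For a regular expert, $R(X_i=1)\in[q_i,p_i]\subseteq[\kappa,1-\kappa]$. The two values of its term differ by $\int_{q_i}^{p_i}dx/(x\bar x)\in[4\delta_i,2\delta_i/\kappa]$.

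Let $L_0$ be the centered sum of the regular terms, and let $v^2$ be its variance. Then $v^2$ is within constant factors of $\sum_{i\text{ regular}}\delta_i^2$. The centered terms are bounded by $2/\kappa$, so the Berry–Esseen theorem gives a constant $C_0\ge1$ with
$$\sup_x|R(L_0\le x)-\Phi(x/v)|\le C_0/v,\tag{13}$$
where $\Phi$ is the standard normal distribution function.

*Step 3: the upper bound.* By (12), $\mathcal E\le U$. So we may assume $s\bar s\|\boldsymbol\delta\|_2\ge1$, which implies $\|\boldsymbol\delta\|_2\ge1$.

Suppose the irregular experts contribute at least half of $\|\boldsymbol\delta\|_2^2$. Then (11) and (12) give
$$\mathcal E\le Ue^{-\kappa s\bar s\|\boldsymbol\delta\|_2^2/2}\le\frac{2U}{\kappa s\bar s\|\boldsymbol\delta\|_2}.$$

Otherwise, $v\ge c\|\boldsymbol\delta\|_2$. By (13), conditioning on the irregular terms, $L$ falls in any interval of length $h$ with probability at most $(h+2C_0)/v$. The set $\{K_s>u\}$ is an interval of length $\log(1/u)/(s\bar s)$. Integrating over $u\in(0,1)$ yields
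$$\mathbb E_RK_s(L)\le\frac1v\Big(\frac1{s\bar s}+2C_0\Big)\le\frac C{s\bar s\|\boldsymbol\delta\|_2}.$$
With (12), this proves the upper bound.

*Step 4: the lower bound.* Consider
$$F(t,q)=t\log\theta+\bar t\log\bar\theta+\sum_i\log M_t(q_i,\delta_i)$$
on the compact convex set $[0,1]\times\prod_iI(\delta_i)$. It is continuous, convex in $t$ and concave in $q$. By Step 1 and the minimax theorem (Sion, 1958), there is a $q^*$ such that $s$ minimizes $F(\cdot,q^*)$ and $F(s,q^*)=\log U$.

Use the committee given by $q^*$. All its experts are regular, so $v\le C\|\boldsymbol\delta\|_2$, and (12) becomes $\mathcal E=U\,\mathbb E_RK_s(L)$.

Assume $s\le\frac12$; the other case is the mirror image, since $K_s(x)=K_{\bar s}(-x)$. We have $\partial_tF(s,q^*)=\mathbb E_RL$. Hence either $\mathbb E_RL=0$, or $s=0$ and $\mathbb E_RL\ge0$. Since $K_0$ is nondecreasing, in both cases $\mathbb E_RK_s(L)\ge\mathbb E_RK_s(L_0)$.

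Let $C_1=20C_0$. If $v\le C_1$, then $K_s(x)\ge e^{-|x|}$ and Jensen's inequality give $\mathbb E_RK_s(L_0)\ge e^{-C_1}$. If $v>C_1$, put $h=\min\{v,C_1/s\}\ge C_1$, with $h=v$ when $s=0$. The standard normal density exceeds $\frac15$ on $[0,1]$, so (13) gives
$$R(0<L_0\le h)\ge\frac{h}{5v}-\frac{2C_0}v\ge\frac h{10v}.$$
On this event, $K_s(L_0)\ge e^{-C_1}$. In either case, using $s\le2s\bar s$,
$$\mathbb E_RK_s(L_0)\ge\frac{c}{1+s\bar s\|\boldsymbol\delta\|_2}.\qquad∎$$

### 4.5. Auxiliary lemmata

**Lemma 8.** *Let $m>0$ and $\delta=\tanh y\in(0,1)$, and put $b=\sqrt{1-\delta^2}$.*

*(a) We have*
$$H_m(\delta)=\frac2\pi\int_0^{\pi/2}\frac{\delta\,(b\cos t)^m}{1-b^2\cos^2t}\,dt.$$
*In particular, $H_m(\delta)$ decreases in $m$ and is at most $b^m\min\{1,\delta^{-1}\sqrt{2/(\pi m)}\}$.*

*(b) For fixed $B\in(0,1)$, the quantity $H_m(\sqrt{1-B^{2/m}})$ is nonincreasing in $m$.*

*(c) $H_m(\delta)\le e^yH_{m+1}(\delta)$.*

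*(d) If $m\ge1$, then $H_{m+1}(\delta)\ge b^me^{-y\sqrt m}$.*

*Proof.* (a) Let $Z_m=\int_0^1(1-x^2)^{m/2-1}dx$. Integrate
$$\frac d{dx}\big[x(1-x^2)^{m/2}\big]=(m+1)(1-x^2)^{m/2}-m(1-x^2)^{m/2-1}$$
over $[0,1]$ and over $[\delta,1]$. This gives $(m+1)Z_{m+2}=mZ_m$, and then
$$H_m(\delta)-H_{m+2}(\delta)=\frac{\delta b^m}{mZ_m}=\delta b^m\,\frac{\Gamma(\frac{m+1}2)}{\sqrt\pi\,\Gamma(\frac m2+1)}=\frac2\pi\int_0^{\pi/2}\delta(b\cos t)^m\,dt.$$
Sum over $m,m+2,\dots$, noting that $H_m(\delta)\to0$ as $m\to\infty$. This proves the formula.

The integral formula equals $1$ at $m=0$, which gives the bound $b^m$. For the other bound, use $1-b^2\cos^2t\ge\delta^2$ and $\cos t\le e^{-t^2/2}$.

(b) Substitute $1-x^2=e^{-2u/m}$. The quantity becomes the mass of $[\log(1/B),\infty)$ under the probability density
$$f_m(u)\propto e^{-u}(1-e^{-2u/m})^{-1/2},\qquad u>0.$$
For $m<m'$, the ratio $f_{m'}/f_m$ decreases in $u$. This follows by logarithmic differentiation, because $x/(e^x-1)$ is decreasing. Hence $f_{m'}$ has the smaller upper tails.

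(c) The substitution $x=\tanh u$ gives
$$H_m(\delta)=\int_y^\infty\operatorname{sech}^mu\,du\Big/\int_0^\infty\operatorname{sech}^mu\,du.$$
Let $V$ have density proportional to $\operatorname{sech}^{m+1}$ on $(0,\infty)$. Let $V'$ be distributed as $V-y$ conditioned on $V>y$. The density of $V$ is log-concave, so $V'$ is stochastically smaller than $V$. Therefore
$$\frac{H_m(\delta)}{H_{m+1}(\delta)}=\frac{\mathbb E\cosh(y+V')}{\mathbb E\cosh V}\le\frac{e^y\,\mathbb E\cosh V'}{\mathbb E\cosh V}\le e^y.$$

(d) Let $J(u)=\int_u^\infty\operatorname{sech}^{m+1}$ and $\tau=\tanh u$. For $u\ge0$ and $m\ge1$,
$$-\frac d{du}\,\frac{\operatorname{sech}^{m+1}u}{m\tau+\sqrt m}=\operatorname{sech}^{m+1}u\cdot\frac{m^2\tau^2+(m+1)\sqrt m\,\tau+m}{m^2\tau^2+2m\sqrt m\,\tau+m}\le\operatorname{sech}^{m+1}u.$$
Integrating from $u$ to $\infty$ shows that $-J'(u)/J(u)\le m\tanh u+\sqrt m$. Integrating this over $[0,y]$ gives $H_{m+1}(\delta)=J(y)/J(0)\ge b^me^{-y\sqrt m}$. ∎

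The last lemma is the Graham–Vaaler minorant, in Fourier form. We include a proof to fix the normalization.

**Lemma 9.** *For $y>0$, let*
$$k(t)=\frac2{\pi^2}\cdot\frac{(\pi-t)\sinh y\cos t+y\cosh y\sin t}{\sinh^2y+\sin^2t}.$$
*Then $\Lambda(x):=\int_0^\pi k(t)\cos(tx)\,dt\le e^{-y|x|}$ for all real $x$.*

*Proof.* All sums below run over odd $j\ge1$. Taking real and imaginary parts in $1/\sinh(y-\mathrm it)=2\sum_je^{-j(y-\mathrm it)}$ gives
$$k(t)=\frac4{\pi^2}\sum_je^{-jy}\big[(\pi-t)\cos jt+y\sin jt\big].$$
For $|x|<1$, termwise integration yields
$$\Lambda(x)=\frac{4\cos^2(\pi x/2)}{\pi^2}\sum_j\sum_\pm e^{-jy}\Big[\frac1{(j\pm x)^2}+\frac y{j\pm x}\Big].$$
Let $A(u)=u/(2\sinh u)=|u|\sum_je^{-j|u|}$. This function is even and decreases in $|u|$. The double sum above equals
$$\int_0^\infty A(u+y)e^{-ux}\,du+\int_{-\infty}^0A(u-y)e^{-ux}\,du.$$
On the other hand,
$$\int_{\mathbb R}A(u-y)e^{-ux}\,du=e^{-yx}\sum_j\sum_\pm\frac1{(j\pm x)^2}=\frac{\pi^2e^{-yx}}{4\cos^2(\pi x/2)}.$$
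Subtracting, we obtain
$$e^{-yx}-\Lambda(x)=\frac{4\cos^2(\pi x/2)}{\pi^2}\int_0^\infty\big[A(u-y)-A(u+y)\big]e^{-ux}\,du.$$
Both sides are analytic on $\mathrm{Re}\,x>-1$, so the identity extends to all $x\ge0$. The right side is nonnegative there, since $|u-y|\le u+y$. As $\Lambda$ is even, the lemma follows. ∎
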